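# An Exact Grid-Rate Condition for Uniform Inference on Analytic Distribution Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tsyawo (2026) shows that $L_n=\omega(n^{1/4})$ equally spaced nodes per axis suffice for root-$n$ uniform inference on a twice continuously differentiable target. This paper determines how far that grid can be thinned, by any method, for the empirical distribution function of an analytic distribution with positive density. With analyticity parameter $\rho$, and in every fixed dimension, valid bands of the usual width exist down to the sharp threshold $L_n\sim(\log n)^2/\{8(\log\rho)^2\log\log n\}$. A necessary and sufficient condition is given for all grids with $o(n/\log n)$ nodes. At the threshold, independent Gaussian fields appear on the faces of the index set. They determine the best coverage attainable at generic distributions, both there and on coarser grids with $L_n=\omega((\log n)^{3/2})$. A bootstrapped polynomial fit attains this bound.

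## 1 Introduction

A uniform confidence band for a distribution function $F$ on a rectangle $\mathcal X\subset\mathbb R^d$ is usually built from estimates at finitely many nodes (Chernozhukov, Fernández-Val and Melly, 2013). Tsyawo (2026) places $L_n$ equally spaced nodes on each axis and joins the estimates multilinearly. For root-$n$ Donsker estimators of a twice continuously differentiable target, the resulting band behaves like its infeasible continuous-index benchmark once $L_n=\omega(n^{1/4})$. Multilinear interpolation gains nothing from further smoothness, but other ways of joining the nodes do. Many targets are analytic, including the normal distribution functions in that paper's simulations. How coarse can the grid be before no method reproduces the benchmark?

This paper answers the question for the empirical distribution function. Suppose that $\mathcal X=[-1,1]^d$, the density is positive and piecewise continuous, and the Chebyshev coefficients of $F$ decay like $\rho^{-k}$. Put $N=L_n-1$, $\mu_n=\lfloor\log n/(2\log\rho)\rfloor$ and $z=\mu_n^2/N$. Among grids with $N^d\log n=o(n)$, the benchmark can be matched at every such $F$ if and only if
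$$
\Lambda_n:=\sqrt{\frac2N}\;\frac{e^{z/2-1}}{(1+z)\log(e+z)}\longrightarrow0. \tag{1.1}
$$

Three results lead to this condition. The first is the limit law of the uniform error of a polynomial fitted to the increments of the node estimates. The fit amplifies sampling noise only in the outermost cells, by the factor $\Lambda_n$, and this adds an independent Gaussian field on each face of $\mathcal X$. The second is that bootstrapping the fit gives asymptotically exact coverage whenever $N=\omega(\mu_n^{3/2})$, with width of order $n^{-1/2}(1+\Lambda_n)^d$. The third is a lower bound that matches the limit law, constants included. It covers every procedure that sees only the grid, and it holds at a dense set of fixed distributions. It therefore applies to the pointwise notion of validity used by Tsyawo (2026).

Imai (2025) studies grid choice for non-Donsker estimators, and Bastian and Kutta (2026) give validity criteria for interpolated bands in functional time series. Analytic regression functions on an interval are treated by Fabian (1988) and Artiles and Levit (2003). The closest earlier work is in numerical analysis. Coppersmith and Rivlin (1992) show that the largest polynomial of degree $m$ bounded by one on the grid has size between $a^{m^2/N}$ and $b^{m^2/N}$, for constants $b\ge a>1$; see also Rakhmanov (2007). Platte, Trefethen and Kuijlaars (2011) deduce that stable methods converge at best root-exponentially. Least squares with $m=O(\sqrt N)$ attains that rate (Adcock, Platte and Shadrin, 2019; Demanet and Townsend, 2019), so it reaches accuracy $n^{-1/2}$ with order $(\log n)^2$ nodes.

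The idea of hiding a polynomial between the nodes comes from that literature. The statistical threshold lies below its stable range, because increments of the empirical process have size only $N^{-1/2}$. Locating the threshold requires the growth of the fit with its exact exponent and prefactor.

Section 2 defines the fit and bounds its bias. Section 3 gives the limit law, the band and the lower bound. Section 4 derives the grid-rate condition, and Section 5 concludes. Proofs are in the Appendix.

**Notation:** $a_n=\omega(b_n)$ stands for $b_n/a_n\to0$, and $a_n\sim b_n$ for $a_n/b_n\to1$. Constants $C$ do not depend on the sample size, the grid or the degree. Inequalities and minima $\wedge$ of vectors are coordinatewise. The supremum norm is $\|\cdot\|_\infty$, the Lebesgue $L^2$ norm is $|\cdot|_2$, and the $L^q$ norm of a random element is $\|\cdot\|_q$. The operator $\partial_S$ differentiates once in each coordinate in $S$. Suprema of estimators are assumed measurable.

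## 2 Interpolation Framework

### 2.1 The one-dimensional fit

Let $\varepsilon=2/N$ and $x_j=-1+j\varepsilon$ for $0\le j\le N$. Given node values $v$, write $\mathsf Iv$ for their linear interpolant. For $1\le m\le N$, let $\mathsf P_mv$ be the polynomial $p$ of degree at most $m$ that has $p(-1)=v(-1)$ and minimises
$$
\sum_{j=0}^{N-1}\big[\{p(x_{j+1})-p(x_j)\}-\{v(x_{j+1})-v(x_j)\}\big]^2 .
$$
For a distribution function, this is a least-squares fit to the histogram. The map $\mathsf P_m$ is linear and reproduces polynomials of degree at most $m$.

### 2.2 The fit on $\mathbb R^d$

After rescaling, $\mathcal X=[-1,1]^d$ with $d$ fixed. The map $\mathsf P_m^{\otimes d}$ applies $\mathsf P_m$ along each axis.

Let $Y_1,\dots,Y_n$ be i.i.d. with distribution function $F$ and empirical distribution function $\widehat F$. Replace each coordinate below $-1$ by an independent uniform variable on $(-2,-1)$, and each coordinate above $1$ by one on $(1,2)$. This changes neither $F$ nor $\widehat F$ on $\mathcal X$, so the data may be taken to lie in $[-2,2]^d$.

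Cutting each axis at $\pm1$ gives $3^d$ *boxes*. Cutting it at all nodes gives $(N+2)^d$ *cells*. A procedure is *grid-based* if it depends only on the cell counts and on independent randomisation. This includes any use of the node values of $\widehat F$ and their non-parametric bootstrap replicates.

### 2.3 Interpolation error

Fix positive weights with $w_{k+1}\ge\rho w_k$ for some $\rho>1$. For a continuous $G$ on $\mathcal X$ with tensor Chebyshev coefficients $c_{\mathbf k}$, put $\|G\|_w=\sup_{\mathbf k}w_{\max_ik_i}|c_{\mathbf k}|$.

**Condition 2.1.** *The data have a density $f$ on $[-2,2]^d$ that is bounded away from zero and uniformly continuous on each open box.*

**Condition 2.2.** $\|F\|_w<\infty$.

Let $\mathcal D$ be the set of such densities, with distance $\|f_1-f_2\|_\infty+\|F_1-F_2\|_w$. It is an open subset of a complete metric space. Hence its *residual* subsets, those containing a countable intersection of dense open sets, are dense.

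For general weights, set
$$
\mu_n=\max\{k:w_k\le\sqrt n\}.
$$
Write $\Lambda(m,N)$ for the expression in (1.1) with $z=m^2/N$, and let $\Lambda_n=\Lambda(\mu_n,N)$.

**Condition 2.3.** $N=\omega(\mu_n^{3/2})$ *and* $N^d\log n=o(n)$.

The estimator is
$$
\widetilde F=\mathsf P_{m_n}^{\otimes d}\widehat F,\qquad m_n=\Big\lceil\max\big\{\sqrt{N\log N},\ \mu_n+\sqrt{\mu_n}\big\}\Big\rceil .
$$

**Lemma 2.1.** *Under Conditions 2.1–2.3,* $\sqrt n\,\|\mathsf P_{m_n}^{\otimes d}F-F\|_\infty=o\{(1+\Lambda_n)^d\}$.

By contrast, if some pure second derivative of $F$ is not identically zero, Taylor's formula at the midpoint of a cell edge shows that the multilinear error has exact order $N^{-2}$.

**Remark 2.1.** Suppose that $F$ extends in each coordinate to an analytic function on the Bernstein ellipse with parameter $\rho$, bounded uniformly in the other coordinates. Then Condition 2.2 holds with $w_k=\rho^k$ (Trefethen, 2013, Theorem 8.1).

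A finite normal mixture with covariance eigenvalues at least $s^2$ has $\|\partial^kF/\partial x_i^k\|_\infty\le s^{-k}\sqrt{k!}$. The $k$th Chebyshev coefficient of a univariate $G$ is at most $\|G^{(k)}\|_\infty/(2^{k-1}k!)$. For such mixtures one may therefore take $w_k=(2s)^k\sqrt{k!}$ for large $k$, which gives $\mu_n\sim\log n/\log\log n$.

## 3 Inference

### 3.1 Weak convergence

Let $Z_\emptyset$ be the usual Gaussian limit of $\sqrt n(\widehat F-F)$, with standard deviation $\sigma=\sqrt{F(1-F)}$. For $x\in\mathcal X$, put $E(x)=\{k:|x_k|=1\}$. For non-empty $S\subset\{1,\dots,d\}$, let $Z_S$ be a continuous centred Gaussian field on the faces $\{x:S\subset E(x)\}$, with
$$
\operatorname{Cov}\{Z_S(x),Z_S(y)\}=\mathbb 1\{x_S=y_S\}\,\partial_SF(x\wedge y).
$$
All these fields, including $Z_\emptyset$, are independent.

For $\lambda\in[0,\infty]$ and a continuous $W:\mathcal X\to(0,\infty)$, define
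$$
Z^\lambda(x,R)=\sum_{S\subset R}\frac{\lambda^{|S|}}{(1+\lambda)^d}Z_S(x),\qquad
M_\lambda(W)=\sup_{x\in\mathcal X}\ \max_{R\subset E(x)}\frac{|Z^\lambda(x,R)|}{W(x)} .
$$
The coefficients at $\lambda=0$ and $\lambda=\infty$ are defined by continuity.

The variable $M_\lambda(W)$ is an almost surely positive, continuous seminorm of a centred Gaussian element of a separable Banach space. Its distribution function is therefore continuous and strictly increasing on $[0,\infty)$ (Davydov, Lifshits and Smorodina, 1998, Theorem 11.1).

**Theorem 3.1.** *If Conditions 2.1–2.3 hold and $\Lambda_n\to\lambda\in[0,\infty]$, then*
$$
\sup_{x\in\mathcal X}\frac{\sqrt n\,|\widetilde F(x)-F(x)|}{(1+\Lambda_n)^dW(x)}\rightsquigarrow M_\lambda(W).
$$

At $\lambda=0$ this is the benchmark limit, and at $\lambda=\infty$ only the corners matter. For example, if $d=1$ and $\Lambda_n\to\infty$, then
$$
\sqrt n\,\|\widetilde F-F\|_\infty/\Lambda_n\rightsquigarrow\max\big\{\sqrt{F'(-1)}\,|\xi_1|,\ \sqrt{F'(1)}\,|\xi_2|\big\},
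$$
where $\xi_1,\xi_2$ are independent standard normal variables.

### 3.2 Computation algorithm

**Algorithm 1** (Sup-$t$ band for the polynomial fit).

1. Compute $\widehat F$ at the nodes. Form $\widetilde F$ and the multilinear interpolant $\widehat\sigma_L$ of $\{\widehat F(1-\widehat F)\}^{1/2}$.
2. Form the non-parametric bootstrap process $Z_n^*=\sqrt n(\widehat F^*-\widehat F)$ at the nodes.
3. Let $\widetilde t_n$ be the conditional $(1-\alpha)$-quantile of $\sup_{\mathcal X}|\mathsf P_{m_n}^{\otimes d}Z_n^*|/\widehat\sigma_L$.
4. Report the band $\widetilde F\pm\widetilde t_n\widehat\sigma_L/\sqrt n$.

The supremum in Step 3 involves only known functions. It needs no evaluation of the estimator off the grid.

### 3.3 Validity of confidence bands

Fix $\alpha\in(0,1)$, and let $t_\lambda$ be the $(1-\alpha)$-quantile of $M_\lambda(\sigma)$. The benchmark band has asymptotic half-width $t_0\sigma/\sqrt n$.

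**Theorem 3.2.** *Under Conditions 2.1–2.3, the band of Algorithm 1 contains $F$ throughout $\mathcal X$ with probability tending to $1-\alpha$. If also $\Lambda_n\to\lambda\in[0,\infty]$, then $\widetilde t_n/(1+\Lambda_n)^d\to_pt_\lambda$.*

### 3.4 A lower bound for all grid-based procedures

The next result shows that no other way of joining the nodes removes the boundary fields.

**Theorem 3.3.** *Suppose that Condition 2.3 holds and $\Lambda_n\to\lambda\in(0,\infty]$. Let $\check F_n$ be any sequence of grid-based estimators. For every $f$ in a residual subset of $\mathcal D$, and every continuous $W>0$,*
$$
\liminf_{n\to\infty}\ \mathbb P_f\Big[\sqrt n\,|\check F_n-F|\le(1+\Lambda_n)^dW\ \text{on }\mathcal X\Big]\le\mathbb P\big[M_\lambda(W)\le1\big].
$$

By Theorem 3.1, $\widetilde F$ attains equality for every $f$ and $W$. Applying the bound to the midpoint of a band shows that the band of Algorithm 1 cannot be narrowed by any fixed factor, whatever its centre, while remaining valid throughout $\mathcal D$.

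## 4 The Grid-Rate Condition

A band *matches the benchmark* at $f$ if two requirements hold. The lower limit of its uniform coverage is at least $1-\alpha$. For every $c>1$, with probability tending to one, its half-width is at most $c\,t_0\sigma/\sqrt n$ throughout $\mathcal X$.

**Theorem 4.1.** *Let $N\ge1$ satisfy $N^d\log n=o(n)$.*

*(a) Some grid-based band matches the benchmark at every $f\in\mathcal D$ if and only if $\Lambda_n\to0$.*

*(b) Some grid-based estimator satisfies $\|\check F_n-F\|_\infty=O_p(n^{-1/2})$ at every $f\in\mathcal D$ if and only if $\Lambda_n$ is bounded.*

Taking logarithms shows that $\Lambda_n\to0$ exactly when $N\to\infty$ and
$$
\log N+2\log\log N+2\log\log\log N-\mu_n^2/N\longrightarrow\infty .
$$
Put $N_n^*=\mu_n^2/(2\log\mu_n)$. If $N\sim cN_n^*$, then $\Lambda_n=\mu_n^{1/c-1+o(1)}$, and there are two cases.

- For $c>1$, Algorithm 1 matches the benchmark. Its degree is eventually $\lceil\sqrt{N\log N}\rceil$, which does not depend on the weights.
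- For $c<1$, the optimal width exceeds the benchmark width by the factor $\mu_n^{d(1/c-1)+o(1)}$.

For $w_k=\rho^k$, the threshold is
$$
N_n^*\sim\frac{(\log n)^2}{8(\log\rho)^2\log\log n}.
$$
For the normal mixtures of Remark 2.1, $N\sim c(\log n)^2/\{2(\log\log n)^3\}$ suffices for any $c>1$. Necessity refers to the whole class $\mathcal D$, not to a parametric subfamily.

## 5 Conclusion

For the empirical distribution function of an analytic target with positive density, the requirement $L_n=\omega(n^{1/4})$ can be relaxed to (1.1), and no grid-based method relaxes it further. The obstruction lies in the outermost cells, and Theorems 3.1 and 3.3 give its exact cost. The lower bound is specific to equal spacing. Since the threshold involves iterated logarithms, it describes what is possible asymptotically and is not a finite-sample calibration.

# Appendix

## S.1 Auxiliary Results

In this section $d=1$. Functions of $x$ are also written in the variable $u=(x+1)/\varepsilon\in[0,N]$, so that the nodes are integers. Let $\Delta v(u)=v(u+1)-v(u)$ and $\nabla v(u)=\Delta v(u-1)$. The Euclidean inner product and norm for vectors indexed by $0,\dots,N-1$ are $\langle\cdot,\cdot\rangle$ and $|\cdot|$.

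### S.1.1 Discrete orthogonal polynomials between the nodes

For $0\le i\le k<N$, define
$$
z_k=\frac{k(k+1)}N,\qquad \tau_k=\prod_{l=1}^k\frac{N-l}{N+l},\qquad \nu_k=\Big(\frac{2k+1}{N\tau_k}\Big)^{1/2},\qquad
\pi_{k,i}=\frac{\tau_k}{i!}\prod_{l=0}^{i-1}\frac{k(k+1)-l(l+1)}{N-1-l},
$$
$$
e_i(u)=(-1)^i\binom u{i+1}=\frac u{i+1}\prod_{l=1}^i\Big(1-\frac ul\Big),\qquad s_k=\sum_{i=0}^k\pi_{k,i}e_i .
$$
Then $\Delta s_k/\tau_k$ is the Hahn polynomial $Q_k(u;0,0,N-1)$. Its orthogonality relation and difference equation (Koekoek, Lesky and Swarttouw, 2010, §9.5) state that the degree-$k$ polynomials $q_k=\nu_k\Delta s_k$ are orthonormal and satisfy
$$
\Delta\{u(N-u)\nabla q_k(u)\}=-k(k+1)q_k(u). \tag{S.1}
$$
Summing (S.1), and using the definition of $\mathsf P_m$, gives
$$
u(N-u)\,\Delta\nabla s_k(u)=-k(k+1)s_k(u), \tag{S.2}
$$
$$
\mathsf P_mv(u)=v(0)+\sum_{k<m}\nu_ks_k(u)\langle q_k,\Delta v\rangle . \tag{S.3}
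$$

**Lemma S.1.** *Let $1\le k\le N/2$.*

*(a) $q_k(-1)=\nu_k$ and $s_k'(N-u)=(-1)^ks_k'(u)$.*

*(b) With an absolute constant $C$,*
$$
|s_k'(u)|\le\begin{cases}C(1+z_k)^{-1-u/2},&0\le u\le1,\\ C(uz_k)^{-1/4}(1+z_k)^{-1},&1\le u\le N/2.\end{cases}
$$

*(c) If $k=o(N)$, $z\to\infty$ and $z_k/z\to1$, then $z\,s_k'(y/\log z)\to(1-y)e^{-y}$ for each fixed $y\ge0$.*

Since $s_0(u)=u$, part (a) and the first bound in (b) also hold for $k=0$.

*Proof.* **Part (a):** Let $P_k$ be the Legendre polynomial, and put
$$
J_k(t)=\int_0^tP_k(1-2s)\,ds,\qquad \beta_\zeta(t)=\frac{t^{\zeta-1}(1-t)^{N-\zeta-1}}{B(\zeta,N-\zeta)} .
$$
The classical beta-binomial link between Legendre and Hahn polynomials (see Diaconis, Khare and Saloff-Coste, 2008) takes the form
$$
s_k(\zeta)=N\int_0^1J_k(t)\beta_\zeta(t)\,dt,\qquad0<\operatorname{Re}\zeta<N. \tag{S.4}
$$
To verify it, call the right side $\tilde s$. In rising factorials, $\int t^i\beta_\zeta=(\zeta)_i/(N)_i$. So $\tilde s$ is a polynomial vanishing at zero, and $\Delta\tilde s(u)$ is obtained from $P_k(1-2t)$ by replacing $t^i$ with $(u+1)_i/(N+1)_i$. In particular, $\Delta\tilde s(-1)=1$ and
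$$
\Delta\tilde s(j)=N\int_0^1P_k(1-2t)\binom{N-1}jt^j(1-t)^{N-1-j}\,dt,\qquad 0\le j<N .
$$
The binomial expectation of a polynomial of degree below $k$ is a polynomial in $t$ of degree below $k$. Hence $\Delta\tilde s$ is orthogonal to all polynomials of degree below $k$. It shares with $\Delta s_k$ the leading coefficient $(-1)^k\binom{2k}k/(N+1)_k$, which proves (S.4).

It follows that $\sum_i\pi_{k,i}=\Delta s_k(-1)=1$, so $q_k(-1)=\nu_k$. The symmetry follows from $J_k(1-t)=(-1)^{k+1}J_k(t)$.

**Part (b), $u\le4$:** Let $K$ have law $(\pi_{k,i})_i$, so that $s_k=\mathbb Ee_K$. For $i<k$,
$$
\frac{(i+1)\pi_{k,i+1}}{\pi_{k,i}}=\frac{k(k+1)-i(i+1)}{N-1-i}. \tag{S.5}
$$
This ratio is at least $z_k/2$ when $i\le k/2$. Thus $\pi_{k,i}/\{(i+1)(i+2)\}\le4\pi_{k,i+2}/z_k^2$ when $i+1\le k/2$. For larger $i$, $1/\{(i+1)(i+2)\}\le4/k^2\le4/z_k^2$. Summing over $i$ and applying Jensen's inequality gives
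$$
\mathbb E(K+1)^{-a}\le C(1+z_k)^{-a},\qquad0\le a\le2. \tag{S.6}
$$

For complex $|\zeta|\le5$, the inequality $|1-\zeta/l|^2\le\exp(-2\operatorname{Re}\zeta/l+|\zeta|^2/l^2)$ gives $|\prod_{l\le i}(1-\zeta/l)|\le C(i+1)^{-\operatorname{Re}\zeta}$. Cauchy's estimate for this product, with radius $1/\log(e+i)$, yields
$$
|e_i'(u)|\le C(i+1)^{-1-u}\{1+u\log(e+i)\}\le C(i+1)^{-1-u/2},\qquad0\le u\le4. \tag{S.7}
$$
Now use (S.6), with $a=1+u/2$ for $u\le1$ and with $a=3/2$ for $1\le u\le4$.

**Part (b), $4\le u\le N/2$:** Put $r=\sqrt u$ and $t_0=u/N$. Let $\zeta=a+\mathrm ib$ satisfy $|\zeta-u|\le r$. Both $a$ and $N-a$ are at least $u/2$, and
$$
\frac{\Gamma(a)^2}{|\Gamma(\zeta)|^2}=\prod_{l\ge0}\Big(1+\frac{b^2}{(a+l)^2}\Big)\le e^{2b^2/a}\le e^4 .
$$
The same bound holds for $N-\zeta$, so $|\beta_\zeta|\le e^4\beta_a$.

Bernstein's inequality for Legendre polynomials (Szegő, 1975, Theorem 7.3.3) implies
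$$
|J_k'(t)|\le k^{-1/2}\{t(1-t)\}^{-1/4}\le k^{-1/2}\{t^{-1/4}+(1-t)^{-1/4}\}.
$$
Since $|t^{3/4}-t_0^{3/4}|\le t_0^{-1/4}|t-t_0|$, the analogous bound holds for $1-t$, and $t_0\le1/2$, integration gives $|J_k(t)-J_k(t_0)|\le C(uz_k)^{-1/4}|t-t_0|$. The mean and variance of the beta law give $N\int|t-t_0|\beta_a\le|a-u|+\sqrt a\le3r$. By (S.4) and $\int\beta_\zeta=1$,
$$
|s_k(\zeta)-NJ_k(t_0)|\le Cr(uz_k)^{-1/4}.
$$
Cauchy's estimates now give $|s_k^{(l)}|\le Cr^{1-l}(uz_k)^{-1/4}$ on $[u-1,u+1]$ for $l=1,2,3$. Differentiating (S.2), with maxima taken over this interval,
$$
k(k+1)|s_k'(u)|\le N\max|s_k''|+uN\max|s_k'''|\le CN(uz_k)^{-1/4}.
$$
This bound and the case $l=1$ together prove (b).

**Part (c):** The ratio (S.5) is at most $(1+o(1))z$ for all $i$, and at least $(1-o(1))z$ for $i\le z$. For each $\eta>0$, therefore, $\pi_{k,i}$ decays geometrically away from $[(1-\eta)z,(1+\eta)z]$. Hence $K/z\to_p1$. At $u=y/\log z$,
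$$
z\,e_K'(u)=\frac z{K+1}\prod_{l\le K}\Big(1-\frac ul\Big)\Big\{1-\sum_{l\le K}\frac u{l-u}\Big\}\to_pe^{-y}(1-y).
$$
These variables are bounded in $L^2$ by (S.6) and (S.7), so their means converge. ∎

### S.1.2 The boundary layer

A *step function* is a function constant on cells. Suppose that $a$ takes the value $a_{-1}$ on $[-2,-1]$ and $a_j$ on $(x_j,x_{j+1}]$. Write $\int a\,dv=a_{-1}v(0)+\sum_{j=0}^{N-1}a_j\Delta v(j)$.

Let $\mathsf D$ be a linear map from node values to continuous functions. Define $\|\mathsf D\|_*$ as the supremum of $\big\|\sup_u|\mathsf DV(u)|\big\|_8$ over all random node values $V$, with entries in any separable normed space, such that
$$
\Big\|\int a\,dV\Big\|_8\le|a|_2\quad\text{for every step function }a. \tag{S.8}
$$
Such $V$ satisfy $\|V(0)\|_8\le1$ and $\|\mathsf IV(x)-\mathsf IV(x')\|_8\le|x-x'|^{1/2}$. Dyadic chaining therefore gives $\|\mathsf I\|_*\le C$.

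If a $d$-dimensional array $V$ satisfies (S.8) for all products of univariate step functions, with the integral taken along each axis, then
$$
\Big\|\sup_{\mathcal X}|(\mathsf D_1\otimes\dots\otimes\mathsf D_d)V|\Big\|_8\le\prod_k\|\mathsf D_k\|_* . \tag{S.9}
$$
This follows by induction on the axes. At step $k$, fix the step functions on the later axes and apply the definition with entries in $C([-1,1]^{k-1})$.

As $N\to\infty$, call a degree sequence *admissible* if $m^2\ge\frac12N\log N$ and $m=o(N^{2/3})$.

**Lemma S.2.** *Let $m$ be admissible and $\Lambda=\Lambda(m,N)$. There exist:*

- *continuous functions $b^\pm\ge0$ with maximum one, vanishing at the nodes and outside the cell of $[-1,1]$ that adjoins $\pm1$;*
- *step functions $A^\pm$ supported in $[-1,1]$, with $|A^\pm|_2=1$, such that $(A^\pm)^2dy$ converges weakly to the point mass at $\pm1$.*

*With $\mathsf B^\pm v=b^\pm\int A^\pm dv$, they satisfy*
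$$
\|\mathsf P_m-\mathsf I-\Lambda(\mathsf B^-+\mathsf B^+)\|_*=o(1+\Lambda).
$$
*In particular, $\|\mathsf P_m\|_*=O(1+\Lambda)$. If $m'\ge m$ and $(m'^2-m^2)/N\to0$, then $\|\mathsf P_{m'}-\mathsf P_m\|_*=o(1+\Lambda)$.*

*Proof.* Put $z=m^2/N$. Since $-\log\tau_k=z_k+O(k^4/N^3)$, uniformly in $k\le m$,
$$
\nu_k^2\sim\int_{k^2/N}^{(k+1)^2/N}e^y\,dy,\qquad\text{and so}\qquad \Omega^2:=\sum_{k<m}\nu_k^2\sim e^z. \tag{S.10}
$$
Let $V$ satisfy (S.8), and split
$$
\mathsf P_mV-\mathsf IV=\mathsf I(\mathsf P_mV-V)+(\mathsf P_mV-\mathsf I\mathsf P_mV).
$$
On any cell, a smooth function $H$ satisfies $|H-\mathsf IH|\le\int|H'|$, with the integral taken over that cell.

**Part (a): the nodes.** Let $\Pi$ be the orthogonal projection onto the span of $q_0,\dots,q_{m-1}$. Then $V(j)-\mathsf P_mV(j)=\langle(1-\Pi)\mathbb 1_{\{\cdot<j\}},\Delta V\rangle$. By (S.1) and summation by parts, every vector $g$ satisfies
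$$
|(1-\Pi)g|^2\le m^{-2}\sum_{i=1}^{N-1}i(N-i)\{\nabla g(i)\}^2 .
$$
Take the ramp $g(i)=\min\{1,(j-i)_+/r\}$ with $r=\lceil N/m\rceil$. This gives
$$
|(1-\Pi)\mathbb 1_{\{\cdot<j\}}|\le\sqrt r+N/(2m\sqrt r)\le2\sqrt{N/m}.
$$
Hence $\|\max_j|V(j)-\mathsf P_mV(j)|\|_8\le CN^{1/8}m^{-1/2}\to0$.

**Part (b): the cells $[j,j+1]$ with $1\le j\le N-2$.** For $1\le u\le N/2$, Lemma S.1(b), (S.3) and (S.10) give
$$
\|(\mathsf P_mV)'(u)\|_8^2\le\varepsilon\sum_{k<m}\nu_k^2s_k'(u)^2
\le C\varepsilon u^{-1/2}\Big\{1+\int_0^z\frac{e^y\,dy}{\sqrt y\,(1+y)^2}\Big\}
\le C\varepsilon u^{-1/2}e^zz^{-5/2}.
$$
The other half of the interval is symmetric. Integrate over each cell and add eighth powers, using $\sum j^{-2}<\infty$. These cells contribute $O(\Lambda z^{-1/4}\log z)=o(\Lambda)$.

**Part (c): the end cells.** On $[0,1]$, put
$$
\phi(u)=uz^{-1-u},\qquad\theta=\Omega^{-1}\sum_{k<m}\nu_kq_k,\qquad H=\mathsf P_mV-\Omega\phi\,\langle\theta,\Delta V\rangle .
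$$
By (S.3) and the substitution $u=y/\log z$,
$$
\Big\|\int_0^1|H'|\Big\|_8\le\frac{\sqrt\varepsilon\,\Omega}{z\log z}\int_0^{\log z}\Big[\sum_{k<m}\frac{\nu_k^2}{\Omega^2}\big\{zs_k'(y/\log z)-(1-y)e^{-y}\big\}^2\Big]^{1/2}dy .
$$
Since $z/(1+z_k)\le1+z-z_k$, Lemma S.1(b) bounds the expression in braces by $Ce^{-y/2}(1+z-z_k)^{3/2}$. By (S.10), $z-z_k$ has bounded moments of every order under the weights $\nu_k^2/\Omega^2$. The integrand is therefore at most $Ce^{-y/2}$, and it tends to zero by Lemma S.1(c). So the right side is $o(\Lambda)$.

Let $b^-$ be $\phi-\mathsf I\phi$ on $[0,1]$, divided by its maximum, and zero elsewhere. That maximum is asymptotic to $1/(ez\log z)$. Let $A^-=\theta_j/\sqrt\varepsilon$ on $(x_j,x_{j+1}]$. On the first cell,
$$
\Omega(\phi-\mathsf I\phi)\langle\theta,\Delta V\rangle=(1+o(1))\Lambda\mathsf B^-V .
$$
The last cell follows by reflection, with $b^+(x)=b^-(-x)$ and $A^+(y)=-A^-(-y)$. This proves the expansion.

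**Part (d): the remaining claims.** Since $\nu_k=q_k(-1)$, the Christoffel–Darboux formula gives
$$
(j+1)\,\Omega\,\theta_j=\gamma\{\nu_{m-1}q_m(j)-\nu_mq_{m-1}(j)\},\qquad|\gamma|=|\langle uq_{m-1},q_m\rangle|\le N .
$$
Thus $\sum_j\{(j+1)/N\}^2\theta_j^2\le(\nu_{m-1}^2+\nu_m^2)/\Omega^2\to0$, which proves the concentration of $(A^\pm)^2$.

Finally, replace $m$ by $m'$. Then $\Lambda$ changes by a factor $1+o(1)$, and $b^\pm$ changes by $o(1)$ uniformly. The two unit vectors $\theta$ have inner product $\Omega/\Omega'\to1$. Subtracting the two expansions gives the last claim. ∎

## S.2 Proofs of Results

All arguments apply equally along subsequences of $n$.

Under Condition 2.3, $m_n$ is admissible. Moreover, $\Lambda(m,N)\sim\Lambda_n$ whenever $m=\mu_n+O(\sqrt{\mu_n})$, and $\Lambda(m,N)\to0$ whenever $m\le\lceil\sqrt{N\log N}\rceil$. Consequently,
$$
1+\Lambda(m_n,N)\sim1+\Lambda_n .
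$$

### S.2.1 Proof of Lemma 2.1

The Chebyshev polynomial $T_l$ has $|T_l'|\le l^2$, so $|\int a\,dT_l|\le C(1+l^2)|a|_2$. Lemma S.2 gives $\|\mathsf P_{m_n}T_l\|_\infty\le C(1+l^2)(1+\Lambda_n)$.

Terms of the Chebyshev series with all degrees at most $m_n$ are reproduced. There are at most $Cl^{d-1}$ terms with maximal degree $l$, and $w_l>\sqrt n\,\rho^{l-\mu_n-1}$ for $l>\mu_n$. Hence
$$
\frac{\sqrt n\,\|\mathsf P_{m_n}^{\otimes d}F-F\|_\infty}{(1+\Lambda_n)^d}\le C\|F\|_w\sum_{l>\mu_n+\sqrt{\mu_n}}l^{3d}\rho^{\mu_n-l}\to0 .\qquad∎
$$

### S.2.2 Proof of Theorem 3.1

For later use, let $m$ be any admissible degree with $\Lambda=\Lambda(m,N)\to\lambda$. Allow the sampling law to vary with $n$, provided that its cell probabilities are uniformly $1+o(1)$ times those under $f$. Let $\mathbb G_n$ be the centred empirical process, and put $Z_n(x)=\mathbb G_n\mathbb 1\{\cdot\le x\}$ at the nodes. By Lemma 2.1, it suffices to prove the limit with $\mathsf P_m^{\otimes d}Z_n$ in place of $\sqrt n(\widetilde F-F)$.

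**Part (a): expansion.** A step function $g$ has variance at most $C|g|_2^2$, and
$$
\|g\|_\infty\le\varepsilon^{-d/2}|g|_2=o(\sqrt n)\,|g|_2 . \tag{S.11}
$$
Bernstein's inequality gives $\|\mathbb G_ng\|_q\le C_q|g|_2$ for every $q$. Thus a fixed multiple of $Z_n$ satisfies (S.8).

For $\iota\in\{-,0,+\}^d$, let $S=\{k:\iota_k\ne0\}$ and
$$
V_{n,\iota}(x)=\mathbb G_n\Big[\prod_{k\in S}A^{\iota_k}(y_k)\prod_{k\notin S}\bar{\mathbb 1}_{x_k}(y_k)\Big],
$$
where $\bar{\mathbb 1}_x$ is the cell average of $\mathbb 1\{\cdot\le x\}$. Lemma S.2 and (S.9) give
$$
\mathsf P_m^{\otimes d}Z_n(x)=\sum_\iota\Lambda^{|S|}\prod_{k\in S}b^{\iota_k}(x_k)\,V_{n,\iota}(x)+\mathrm{Rem}_n(x), \tag{S.12}
$$
with $\|\sup_{\mathcal X}|\mathrm{Rem}_n|\|_8=o\{(1+\Lambda)^d\}$.

**Part (b): the limiting fields.** The moment bound gives $\|V_{n,\iota}(x)-V_{n,\iota}(x')\|_q\le C_q\|x-x'\|_\infty^{1/2}$. By Kolmogorov's criterion, the fields $V_{n,\iota}$ are tight in $C(\mathcal X)$.

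Concentration of $(A^\pm)^2$ implies $\int|A^\pm|\to0$ and $\int|A^-A^+|\to0$. Hence covariances between different $\iota$ vanish in the limit, as do the means of the integrands with $S\ne\emptyset$.

Let $x^\iota$ be $x$ with its coordinates in $S$ replaced by $\pm1$ according to $\iota$. For $S\neq\emptyset$, concentration and Condition 2.1 give
$$
\operatorname{Cov}\{V_{n,\iota}(x),V_{n,\iota}(x')\}\to\partial_SF(x^\iota\wedge x'^\iota).
$$
For $S=\emptyset$, the limit is the covariance of $Z_\emptyset$. The Lindeberg condition follows from (S.11). Therefore the $V_{n,\iota}$ converge jointly in $C(\mathcal X)$ to the fields $x\mapsto Z_S(x^\iota)$.

**Part (c): the supremum.** In the arguments of $V_{n,\iota}$ and $W$, move each coordinate that lies in an end cell to the adjoining endpoint. By equicontinuity, this changes the normalised ratio by $o_p(1)$, uniformly in $x$.

The resulting sum in (S.12) is affine in each of the corresponding values $b^\pm(x_k)$, and these range independently over $[0,1]$. Its absolute value is therefore maximised when each value is zero or one. Let $R$ be the set of coordinates at which it is one. The continuous mapping theorem now gives the limit $M_\lambda(W)$. ∎

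### S.2.3 Proof of Theorem 3.2

It suffices to consider subsequences on which $\Lambda_n$ converges in $[0,\infty]$. Every expected cell count is $\omega(\log n)$. By Chernoff's inequality and a union bound, the empirical cell probabilities are uniformly $1+o_p(1)$ times the true ones. Also $\|\widehat\sigma_L/\sigma-1\|_\infty\to_p0$.

Along a further subsequence, both statements hold almost surely. Section S.2.2 then applies conditionally to $Z_n^*$. The distribution function of $M_\lambda(\sigma)$ is continuous and strictly increasing, so $\widetilde t_n/(1+\Lambda_n)^d\to_pt_\lambda$. Theorem 3.1 with $W=\sigma$ and Slutsky's lemma give the coverage statement. ∎

### S.2.4 Proof of Theorem 3.3

The proof uses the following case of the local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5). Let $h$ range over the column space of a covariance matrix $\Sigma$. Suppose that, under $P_{n,0}$,
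$$
\log\frac{dP_{n,h}}{dP_{n,0}}=h^\top\xi_n-\tfrac12h^\top\Sigma h+o_p(1),\qquad\xi_n\rightsquigarrow\mathcal N(0,\Sigma).
$$
Suppose also that the parameters $\vartheta_n(h)$ satisfy $r_n\{\vartheta_n(h)-\vartheta_n(0)\}\to\Sigma h$. Then, for any estimators $\check\vartheta_n$ and any closed symmetric rectangle $Q$,
$$
\inf_{\Theta\text{ finite}}\ \limsup_n\ \min_{h\in\Theta}P_{n,h}\big[r_n\{\check\vartheta_n-\vartheta_n(h)\}\in Q\big]\le\mathcal N(0,\Sigma)(Q). \tag{S.13}
$$

Fix $W$. Write $p_n(f)$ and $p(f)$ for the probabilities on the left and right sides of Theorem 3.3. Fix $f\in\mathcal D$ and $\delta>0$. Parts (a)–(c) construct $f_n\to f$ with $p_n(f_n)<p(f)+\delta$ for all large $n$.

Since $\lambda>0$, eventually $\mu_n^2\ge N\log N$. Put
$$
m=\lfloor\mu_n-2\sqrt{\mu_n}\rfloor,\qquad\kappa=\lfloor\sqrt{\mu_n}\rfloor,\qquad m'=m+\kappa .
$$
Both $m$ and $m'$ are admissible, and $(m'^2-m^2)/N\to0$. Condition 2.3 also gives $\log(1+\Lambda_n)=o(\sqrt{\mu_n})$.

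**Part (a): finitely many points.** Choose $\eta>0$ and finitely many pairs $(x^i,R_i)$, with $R_i\subset E(x^i)$, such that
$$
\mathbb P\big[|Z^\lambda(x^i,R_i)|\le(1+\eta)W(x^i)\ \text{for all }i\big]<p(f)+\delta. \tag{S.14}
$$
Let $\Sigma$ be the covariance matrix of these variables. Obtain $x_n^i\to x^i$ by moving each coordinate in $R_i$ to the maximiser of the adjoining $b^\pm$.

Define the step function $\chi_i$ as follows: $\chi_i(y)$ is the value at $x_n^i$ of $(1+\Lambda_n)^{-d}\mathsf P_m^{\otimes d}\mathbb 1\{y\le\cdot\}$. For any signed density $g$ with distribution function $G$,
$$
\int\chi_i\,g=(1+\Lambda_n)^{-d}\,\mathsf P_m^{\otimes d}G(x_n^i). \tag{S.15}
$$
Applying (S.9) to non-random $G$ gives $|\chi_i|_2=O(1)$. By (S.12) and the covariance limits in Section S.2.2, the covariance matrix of $(\chi_i)_i$ under $f$ converges to $\Sigma$.

**Part (b): analytic perturbations.** Let $\mathcal H_l$ be the space of step functions that, on each box, are polynomials of degree below $l$ in each cell index. By (S.3), $\chi_i\in\mathcal H_m$.

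Let $\bar f$ be the cell average of $f$. Since $\kappa\to\infty$ and $N\to\infty$, Weierstrass' theorem on each box gives $\varphi_n\in\mathcal H_\kappa$ with $\|\varphi_n-\bar f\|_\infty\to0$. Put
$$
\bar g_i=(\chi_i-c_i)\varphi_n\in\mathcal H_{m'},
$$
where the constant $c_i$ makes $\int\bar g_i=0$. Then $c_i=\mathbb E_f\chi_i+o(1)$ and $|\bar g_i|_2=O(1)$.

Averaging over intervals of length $\varepsilon$ is a degree-preserving bijection on polynomials. So $\bar g_i$ is the cell average of a unique $g_i$ of the following form. On each box it is constant in the coordinates outside $[-1,1]$, and polynomial of degree below $m'$ in the others.

The distribution function $G_i$ of $g_i$ satisfies $G_i=\mathsf P_{m'}^{\otimes d}G_i$ on $\mathcal X$. Also $|\int a\,dG_i|\le|a|_2|\bar g_i|_2$ for step functions $a$. Lemma S.2, (S.9) and (S.15) therefore give $\|G_i\|_\infty\le C(1+\Lambda_n)^d$ and
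$$
(1+\Lambda_n)^{-d}G_j(x_n^i)=\int\chi_i\bar g_j+o(1)\to\Sigma_{ij}. \tag{S.16}
$$

These perturbations are small in the metric of $\mathcal D$. First, $m'\le\mu_n-\sqrt{\mu_n}$ gives
$$
\|G_i\|_w\le2^dw_{m'}\|G_i\|_\infty\le C\sqrt n\,\rho^{-\sqrt{\mu_n}}(1+\Lambda_n)^d=o(\sqrt n).
$$
Second, when $d=1$, Markov's inequality $\|G'\|_\infty\le m'^2\|G\|_\infty$ shows that each functional $\bar g\mapsto g(y)$ has $L^2$ norm at most $Cm'^2(1+\Lambda_n)$. Such norms multiply under tensor products. Hence $\|g_i\|_\infty\le e^{o(\sqrt{\mu_n})}$, which is $o(\sqrt n)$ because $\sqrt n\ge w_0\rho^{\mu_n}$.

For each fixed $h$, the function $f_{n,h}=f+n^{-1/2}\sum_ih_ig_i$ thus belongs to $\mathcal D$ for large $n$ and converges to $f$.

**Part (c): local asymptotic normality.** Put $\ell=(\bar g_i/\bar f)_i$. The likelihood ratio of the cell counts under $f_{n,h}$ and $f$ is
$$
\prod_{j=1}^n\{1+n^{-1/2}h^\top\ell(Y_j)\}.
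$$
Independent randomisation does not change it. The vector $\ell$ has mean zero, and its entries differ from $\chi_i-\mathbb E_f\chi_i$ by $o(1)$ in $L^2$. By (S.11), $\|\ell\|_\infty=o(\sqrt n)$. Taylor expansion and the Lindeberg theorem give the required likelihood expansion with matrix $\Sigma$.

Let $\vartheta_n(h)$ be the vector of values of the distribution function of $f_{n,h}$ at the points $x_n^i$, and let $r_n=\sqrt n/(1+\Lambda_n)^d$. By (S.16), the bound (S.13) applies to the rectangle in (S.14).

Since $W(x_n^i)\le(1+\eta)W(x^i)$ eventually, there is a finite $\Theta$ with $\min_{h\in\Theta}p_n(f_{n,h})<p(f)+\delta$ for all large $n$. Take $f_n$ to be a minimiser.

**Part (d): fixed distributions.** The last step is the category argument familiar from the Banach–Steinhaus theorem. For fixed $n$, $p_n$ is upper semicontinuous on $\mathcal D$. Indeed, convergence in $\mathcal D$ implies convergence of the sampling laws in total variation and uniform convergence of the targets, and the event is defined by closed inequalities.

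The function $p$ is continuous. The covariances of the fields $Z_S$ are continuous in $f$, and their increment variances on each face are at most $C\|f\|_\infty\|x-x'\|_\infty$. So their joint law is weakly continuous in $f$, and $M_\lambda(W)$ has no atoms.

For each positive integer $l$, the set
$$
\bigcup_{n\ge l}\{f\in\mathcal D:p_n(f)<p(f)+1/l\}
$$
is therefore open, and it is dense by Parts (a)–(c). Intersect these sets over $l$ and over a countable dense family of positive continuous $W$. The result is residual, and on it the claimed inequality holds for that family. Approximating an arbitrary $W$ uniformly from above completes the proof. ∎

### S.2.5 Proof of Theorem 4.1

If $N\le2\mu_n^{7/4}$ along a subsequence, then $\Lambda_n\to\infty$ along it. Bounded $\Lambda_n$ therefore implies Condition 2.3. Sufficiency in (a) follows from Theorem 3.2. Sufficiency in (b) follows from Theorem 3.1, applied along subsequences.

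For necessity, pass to a subsequence with $\Lambda_n\to\lambda\in(0,\infty]$. Whenever $N<\mu_n^{7/4}$, replace $N$ by a multiple of it in $[\mu_n^{7/4},2\mu_n^{7/4}]$. The old counts are functions of the new ones, $\lambda$ is unchanged, and Condition 2.3 now holds. Let $\check F_n$ be the given estimator, or the midpoint of the given band. Take $f$ in the residual set of Theorem 3.3.

Suppose that $\lambda=\infty$. Letting a constant $W$ decrease to zero gives
$$
\liminf_n\mathbb P_f\big[\sqrt n\,\|\check F_n-F\|_\infty\le K\big]=0\quad\text{for every }K .
$$
This proves necessity in (b), and in (a) when $\lambda=\infty$.

Suppose finally that $0<\lambda<\infty$ and that the band matches the benchmark at $f$. Apply Theorem 3.3 with $W=c\,t_0\sigma/(1+\lambda)^d$, and let $c\downarrow1$. This gives
$$
1-\alpha\le\mathbb P\big[(1+\lambda)^dM_\lambda(\sigma)\le t_0\big].
$$
Fix a corner $x$ of $\mathcal X$. Taking $R=\emptyset$ and $R=\{1\}$ shows that the event on the right implies both $\sup_{\mathcal X}|Z_\emptyset|/\sigma\le t_0$ and $\lambda|Z_{\{1\}}(x)|\le2t_0\sigma(x)$. These two events are independent. The first has probability $1-\alpha$. The second has probability below one, because $Z_{\{1\}}(x)$ has variance $\partial_{\{1\}}F(x)>0$. This is a contradiction. ∎
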